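# Exact model-free recovery of a CBF safety filter for higher-order systems with positive definite input matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unknown nonlinear systems of arbitrary relative degree, with stable internal dynamics and positive definite input matrix, Lanza et al. recently found a line segment of inputs that satisfy a control barrier function (CBF) condition whose rate depends on the plant. We first characterize all static input sets that have this property up to the boundary of the barrier's domain and are bounded away from that boundary. We then show that a dynamic filter can use the entire set of CBF-based controls, with a rate chosen by the user. Given exact measurements of the output and its derivatives, a Lipschitz nominal input, and finitely many nondegenerate CBF constraints with Lipschitz coefficients, one model-free filter keeps every plant of the class safe with bounded input. Outside finitely many intervals of prescribed total length, its input equals that of a model-based filter. For a symmetric input matrix, this filter is the CBF quadratic program weighted by that matrix. Finally, if the dynamics may depend on time, every model-free filter that is eventually feasible, transparent and Lipschitz converges to this same filter.

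## 1. Introduction

A safety filter should keep a system safe and leave the nominal input alone whenever possible. With a model, a control barrier function (CBF) $b$ provides such a filter. The user chooses a rate $\alpha$, and a quadratic program (QP) projects the nominal input onto the set $K_{\rm CBF}$ of inputs for which $\dot b\ge-\alpha(b)$ [3]. This filter is *transparent*: it does not alter nominal inputs in $K_{\rm CBF}$.

Without a model, $K_{\rm CBF}$ cannot be evaluated. This paper determines how much of the model-based filter can nevertheless be retained.

**Related work.** The closest work is that of Lanza, Köhler, Dennstädt, Berger and Worthmann, for relative degree one [2] and for arbitrary relative degree [1]. They build a CBF from the error variables of funnel control [4]. By [1, Thms. 11 and 12], a model-free line segment of inputs lies in $K_{\rm CBF}$ on compact sets, and its selections give safety with bounded input. Both the rate and the safety margin depend on the unknown plant, and projection onto the segment is not transparent.

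Funnel controllers with an activation threshold pass the nominal input while the error is small [5]. Other methods filter a reduced or virtual model and make the plant follow it [6, 7]. Estimation-based filters tighten the CBF condition, using a nominal model with disturbance bounds [8], Lipschitz bounds [9], or an ultra-local model with an estimated error envelope [10]. The filter in [11] uses state derivatives and overrides the nominal input near the boundary. We are not aware of a result that reproduces a model-based CBF filter exactly when neither the drift, nor the input matrix, nor bounds on them are known.

**Contribution.** We work in a system class that contains the class of [1].

- Theorem 4 gives a necessary and sufficient condition for a static input set to satisfy the CBF condition for all plants, uniformly in time and up to the boundary $b=0$. It contains [1, Thms. 11 and 12] and admits full-dimensional sets. It also shows that no such set gives a transparent filter.
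- Theorem 9, the main result, provides a dynamic model-free filter that is safe at all times. Its input *equals* that of a model-based filter outside finitely many intervals of total length at most $\varepsilon$. The rate, the margin and $\varepsilon$ are prescribed independently of the plant, and several nondegenerate barriers may be imposed. We need a Lipschitz nominal input and, for the barrier of [1], one more derivative of the reference and of the funnel functions.
- Theorem 11 shows that the recovered filter is asymptotically the only possible one, if time-dependent dynamics are admitted and inputs are eventually Lipschitz.

The construction uses known tools: normal maps [12], the super-twisting algorithm [14, 15, 16], and gain switching in the spirit of [18]. The new step is to apply super-twisting to the normal map of the CBF constraints. Its sliding motion then solves the filter problem for the unknown plant.

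**Nomenclature.** We write $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Vector inequalities are componentwise. $\mathcal K_\infty^e$ is the set of increasing homeomorphisms of $\mathbb R$ that fix $0$. A map on $\mathbb R_{\ge0}\times\mathbb R^n$ is *regular* if it is bounded and Lipschitz on $\mathbb R_{\ge0}\times B$ for every bounded $B$. For $d\ne0$ we set $\lceil d\rfloor^{1/2}=d/\|d\|^{1/2}$ and $\operatorname{Sgn}d=\{d/\|d\|\}$. Further, $\lceil0\rfloor^{1/2}=0$, and $\operatorname{Sgn}0$ is the closed unit ball.

## 2. System class and control objective

We study systems

$$
\begin{aligned}
\dot\xi_i&=\xi_{i+1},\quad i\in[r-1],\\
\dot\xi_r&=f(t,\xi,\eta)+g(t,\xi,\eta)u,\\
\dot\eta&=Q(\xi,\eta),
\end{aligned}\tag{1}
$$

with output $y=\xi_1\in\mathbb R^m$, input $u\in\mathbb R^m$ and internal state $\eta\in\mathbb R^q$. The maps $f,g$ are regular and $Q$ is locally Lipschitz. The controller measures $\xi\in\mathbb R^{rm}$. It has no access to $f,g,Q,q$ or $\eta$.

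**Assumption 1.** For every $c_0>0$ there is $\bar q>0$ such that $\|\eta(0)\|+\|\xi\|_\infty\le c_0$ implies that the solution of $\dot\eta=Q(\xi,\eta)$ is global and satisfies $\|\eta\|_\infty\le\bar q$.

Extending $\xi$ by zero gives the same bound on finite intervals.

**Assumption 2.** For every bounded $B$ there is $\underline g>0$ such that $\langle\zeta,g\zeta\rangle\ge\underline g\|\zeta\|^2$ on $\mathbb R_{\ge0}\times B$ for all $\zeta\in\mathbb R^m$.

The matrix $g$ need not be symmetric. We denote the class of these systems by $\mathcal S$. Its time-invariant members form exactly the class of [1].

### 2.1. Control objective

The basic safety requirement is $\|y(t)-y_{\rm ref}(t)\|<\psi_1(t)$ for all $t\ge0$. Let $y_{\rm ref}\in W^{r,\infty}$, and let $\psi_1,\dots,\psi_r\in W^{1,\infty}$ have positive infima. We fix bounded representatives of their derivatives. Following [1], set $\chi(\beta)=\beta/(1-\|\beta\|^2)$, $\beta_0=0$ and

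$$
\beta_i(t,\xi)=\frac{\xi_i-y_{\rm ref}^{(i-1)}(t)}{\psi_i(t)}+\chi(\beta_{i-1}(t,\xi)),\qquad i\in[r],\tag{2}
$$

$$
\mathcal D=\{(t,\xi)\mid\|\beta_i\|<1,\ i\in[r]\},\qquad b=\tfrac12(1-\|\beta_r\|^2).\tag{3}
$$

Remaining in $\mathcal D$ implies the safety requirement. Our objective is to achieve this while changing a nominal input only as a model-based filter would.

For $\delta\in(0,1)$, let $\mathcal D_\delta$ be the part of $\mathcal D$ on which $\|\beta_i\|\le\delta$ for all $i\in[r-1]$. A *path in* a set is a locally absolutely continuous map $\xi:[0,\omega)\to\mathbb R^{rm}$ whose graph lies in that set and which satisfies $\dot\xi_i=\xi_{i+1}$ for $i\in[r-1]$. The following variant of [1, Lems. 10 and 13] is proved in the appendix.

**Lemma 3.** *Let $n=\nabla_{\xi_r}b=-\beta_r/\psi_r$. There is a map $\theta:\mathcal D\to\mathbb R^m$, independent of the system, with these properties.*

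*(a) Along every path in $\mathcal D$, $\dot b=\langle n,\dot\xi_r+\theta\rangle$ almost everywhere.*

*(b) The maps $\xi,b,n,\theta$ are bounded on each $\mathcal D_\delta$. They are Lipschitz there if $y_{\rm ref}\in W^{r+1,\infty}$ and all $\psi_i\in W^{2,\infty}$.*

*(c) For each $(0,\xi^0)\in\mathcal D$ there is $\delta$ such that all paths in $\mathcal D$ starting at $\xi^0$ stay in $\mathcal D_\delta$.*

### 2.2. Static sets of CBF-based controls

For $\alpha\in\mathcal K_\infty^e$, the CBF-based controls are

$$
K_{\rm CBF}(t,\xi,\eta,\alpha)=\{u\mid\langle n,f+gu+\theta\rangle\ge-\alpha(b)\}.\tag{4}
$$

The model-free set of [1] is

$$
\mathcal U_0(t,\xi)=\{\lambda n/b\mid\lambda\in[\underline\lambda,\bar\lambda]\},\qquad 0<\underline\lambda\le\bar\lambda.\tag{5}
$$

On a compact subset of $\mathcal D\times\mathbb R^q$, every bounded input set lies in $K_{\rm CBF}$ for a sufficiently steep $\alpha$. We therefore ask for the inclusion on $\mathcal D_\delta$, where $b$ takes arbitrarily small values. For $n\ne0$, write $\hat n=n/\|n\|$ and $u^\perp=u-\langle\hat n,u\rangle\hat n$.

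**Theorem 4.** *Let the sets $\mathcal U(t,\xi)\subseteq\mathbb R^m$ be uniformly bounded on $\mathcal D_\delta\cap\{b\ge s\}$ for all $\delta\in(0,1)$ and $s>0$. The following are equivalent.*

*(a) For every system in $\mathcal S$ and all $\delta,\bar q$, there is a linear $\alpha\in\mathcal K_\infty^e$ with $\mathcal U\subseteq K_{\rm CBF}$ on $\mathcal D_\delta\times\{\|\eta\|\le\bar q\}$.*

*(b) For every $\delta$ and every system in $\mathcal S$ with $q=0$, constant $f$ and constant symmetric $g$, there is $\alpha\in\mathcal K_\infty^e$ with $\mathcal U\subseteq K_{\rm CBF}$ on $\mathcal D_\delta$.*

*(c) For all $\delta$ and $M>0$ there is $s\in(0,\frac14]$ such that, on $\mathcal D_\delta\cap\{b\le s\}$,*

$$
\langle\hat n,u\rangle\ge M(1+\|u^\perp\|)\quad\text{for all }u\in\mathcal U(t,\xi).\tag{6}
$$

*Suppose these hold, and let $\mu(t,\xi)\in\mathcal U(t,\xi)$ be measurable in $t$ and continuous in $\xi$. Then every system in $\mathcal S$ with $u=\mu(t,\xi)$ and $(0,\xi(0))\in\mathcal D$ has a solution. Every maximal solution is global, with bounded input and $\inf_t b(t,\xi(t))>0$.*

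*Proof.* Clearly (a) implies (b).

Assume (b), and suppose (c) fails for some $\delta,M$. Then there are points of $\mathcal D_\delta$ with $b\to0$ and inputs $u_i\in\mathcal U$ at these points that violate (6). Along this sequence $\|n\|$ is bounded away from zero, and we may assume $\hat n\to a$.

If $(u_i)$ is bounded, take $g=I$ and $f=-Fa$ with $F$ large. Otherwise, pass to a subsequence with $\|u_i\|\to\infty$ and $u_i/\|u_i\|\to e$. The violation of (6) excludes $e=a$. Take $f=0$ and $g=\gamma I+(a-e)(a-e)^\top$, with $\gamma>0$ so small that

$$
\langle a,ge\rangle=\gamma\langle a,e\rangle-(1-\langle a,e\rangle)^2<0.
$$

In both cases $\limsup_i\langle n,f+gu_i+\theta\rangle<0$, whereas $\alpha(b)\to0$. This contradicts (b).

Assume (c). On $\mathcal D_\delta\times\{\|\eta\|\le\bar q\}$, let $L$ bound $\|g\|$ and $\|f+\theta\|$. Choose $s$ for $M=L/\underline g$. If $b\le s$ and $u\in\mathcal U$, then

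$$
\langle\hat n,f+gu+\theta\rangle\ge\underline g\langle\hat n,u\rangle-L(1+\|u^\perp\|)\ge0.
$$

If $b\ge s$, then $\langle n,f+gu+\theta\rangle\ge-L'\ge-L'b/s$ for a constant $L'>0$. This proves (a).

Finally, solutions exist by Carathéodory's theorem. By Lemma 3 and Assumption 1, each stays in a set $\mathcal D_\delta\times\{\|\eta\|\le\bar q\}$. We have just shown that $\dot b\ge0$ almost everywhere on $\{b\le s\}$, so $b\ge\min\{s,b(0,\xi(0))\}$. Hence $u$ is bounded. On bounded intervals the solution stays in a compact subset of $\mathcal D\times\mathbb R^q$, so maximal solutions are global. ∎

**Example 5.** The segment (5) satisfies (c). So does the full-dimensional convex set $\{u\mid\operatorname{dist}(u,\mathcal U_0)\le R/\sqrt b\}$, for every $R>0$.

No set satisfying (c) gives a transparent filter, however. Take $\dot y=-y+u$, $y_{\rm ref}=0$ and $\psi_1=1$. Then $0\in K_{\rm CBF}$ everywhere on $\mathcal D$, for every $\alpha$. Yet (6) forces $\|u\|\to\infty$ as $b\to0$. ⋄

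## 3. Recovering the model-based filter without a model

Example 5 leads us to filters with memory. We first specify the model-based filter to be recovered.

### 3.1. Barrier functions and the model-based filter

Let $\mathcal O\subseteq\mathbb R_{\ge0}\times\mathbb R^{rm}$ be relatively open. Let $b_1,\dots,b_p:\mathcal O\to(0,\infty)$ be bounded and continuously differentiable, and let $\alpha_1,\dots,\alpha_p\in\mathcal K_\infty^e$ be locally Lipschitz. Define

$$
n_j=\nabla_{\xi_r}b_j,\qquad c_j=\partial_tb_j+\sum_{i<r}\langle\nabla_{\xi_i}b_j,\xi_{i+1}\rangle+\alpha_j(b_j),
$$

and put $N=[n_1,\dots,n_p]$ and $c=(c_1,\dots,c_p)^\top$. Along paths,

$$
\dot b_j+\alpha_j(b_j)=\langle n_j,\dot\xi_r\rangle+c_j.\tag{7}
$$

The CBF-based controls for these barriers and rates are therefore

$$
K_{\rm CBF}=\{u\mid f+gu\in A\},\qquad A(t,\xi)=\{x\in\mathbb R^m\mid N^\top x+c\ge0\}.\tag{8}
$$

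Although $K_{\rm CBF}$ is unknown, the polyhedron $A$ is known.

Call $(N,c)$ *nondegenerate* if $A\ne\emptyset$ and, at every point of $A$, the vectors $n_j$ of the active inequalities are linearly independent. In that case $A$ contains a strictly feasible point, obtained by a small step that increases all active constraints. For $p=1$, nondegeneracy means that $n_1\neq0$ or $c_1>0$, which is the strict CBF condition.

**Assumption 6.** The pair $(N,c)$ is nondegenerate on $\mathcal O$. For each $(0,\xi^0)\in\mathcal O$, all paths in $\mathcal O$ starting at $\xi^0$ stay in a set $E\subseteq\mathcal O$ such that:

(i) $\xi$ is bounded on $E$, and $E\cap\{t\le T,\ \min_jb_j\ge s\}$ is compact for all $T,s>0$;

(ii) on $E$, the map $(N,c)$ is Lipschitz with values in a compact set of nondegenerate pairs.

This holds, with $E=\mathcal O=\mathbb R_{\ge0}\times\{\min_jb_j>0\}$, for time-invariant $C^2$ barriers such that $\{\min_jb_j\ge0\}$ is compact and $(N,c)$ is nondegenerate on it. That set need not be convex. The assumption also covers (3), with any prescribed margin $b_0$.

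**Proposition 7.** *In (2), let $y_{\rm ref}\in W^{r+1,\infty}$ and $\psi_i\in W^{2,\infty}$, and let $b_0\in[0,\frac12)$. Then $b_1=b-b_0$ on $\mathcal O=\mathcal D\cap\{b>b_0\}$ satisfies Assumption 6 for every locally Lipschitz $\alpha_1\in\mathcal K_\infty^e$.*

*Proof.* Take $E=\mathcal O\cap\mathcal D_\delta$ with $\delta$ from Lemma 3(c). Property (i) follows from Lemma 3(b) and the continuity of the $\beta_i$. The maps $n$ and $c_1=\langle n,\theta\rangle+\alpha_1(b-b_0)$ are bounded and Lipschitz on $E$. If $n\to0$ along a sequence in $E$, then $c_1\to\alpha_1(\frac12-b_0)>0$. This gives (ii). The argument applies to every $\delta$, so $(n,c_1)$ is nondegenerate on all of $\mathcal O$. ∎

Let $u_{\rm nom}(t,\xi)$ be a regular nominal input and put $x_0=f+gu_{\rm nom}$. The *model-based filter* is $u^*=u_{\rm nom}+v^*$, where $(x^*,v^*)$ solves

$$
x=x_0+gv\in A,\qquad\langle v,x'-x\rangle\ge0\quad\text{for all }x'\in A.\tag{9}
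$$

Let $P$ be the Euclidean projection onto $A$. For $k>0$, define the normal map

$$
\Gamma_k(w)=Pw+\tfrac1k\,g\,(w-Pw).
$$

The next lemma collects facts of a standard type, cf. [12, 13]. A direct proof is given in the appendix.

**Lemma 8.** *Let $(N,c)$ be nondegenerate, $\|g\|\le\bar g$, and $\langle\zeta,g\zeta\rangle\ge\underline g\|\zeta\|^2$ for all $\zeta$, with $\underline g>0$.*

*(a) Problem (9) has a unique solution $(x^*,v^*)$. For every $k>0$, the only solution of $\Gamma_k(w)=x_0$ is $w^*=x^*-kv^*$, and $Pw^*=x^*$.*

*(b) If $k\ge\bar g^2/\underline g$, then $\langle w-w',\Gamma_k(w)-\Gamma_k(w')\rangle\ge\frac{\underline g}{2k}\|w-w'\|^2$ for all $w,w'$.*

*(c) If $x_0+gv\in A$, then $\|v^*\|\le(\bar g/\underline g)\|v\|$. If, in addition, $g$ is symmetric, then $\langle v^*,gv^*\rangle\le\langle v,gv\rangle$.*

*(d) The map $(N,c,x_0,g)\mapsto(x^*,v^*)$ is Lipschitz on every compact set of data with nondegenerate $(N,c)$ and positive definite $g$.*

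Thus $u^*\in K_{\rm CBF}$, and $u^*=u_{\rm nom}$ whenever $u_{\rm nom}\in K_{\rm CBF}$. For symmetric $g$,

$$
u^*=\operatorname*{arg\,min}_{u\in K_{\rm CBF}}\ \langle u-u_{\rm nom},\,g\,(u-u_{\rm nom})\rangle.\tag{10}
$$

If $m=1$, or if $g$ is a scalar multiple of the identity, this is the usual Euclidean CBF-QP.

### 3.2. The model-free filter

Fix $\varepsilon\in(0,1]$ and abbreviate $b_j(t)=b_j(t,\xi(t))$. The filter runs in phases $[t_k,t_{k+1})$, $k=0,1,\dots$, with $t_0=0$. At time $t_k$ it sets

$$
\varepsilon_k=2^{-k-2}\varepsilon,\qquad\tau_k=\frac{\varepsilon_k\min\{1,b_1(t_k),\dots,b_p(t_k)\}}{(k+1)^2},\qquad\kappa_k=\frac{k^3}{\tau_k}.
$$

It monitors

$$
\ell_j(t)=\log b_j(t)+\int_0^t\frac{\alpha_j(b_j(s))}{b_j(s)}\,ds,\qquad\Delta_k(t)=\max_{j\in[p]}\ \max_{s\in[t_k,t]}\big(\ell_j(s)-\ell_j(t)\big).
$$

By (7), the CBF conditions hold almost everywhere on an interval exactly when all $\ell_j$ are nondecreasing there. Hence $\Delta_k$ measures their violation without differentiating $\xi$.

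In phase $0$, we apply $u=u_{\rm nom}$ and put $d=\Delta_0$. In phase $k\ge1$, we apply

$$
\begin{aligned}
u&=u_{\rm nom}+\tfrac1k(Pw-w), & w&=\nu+k\sqrt{\kappa_k}\,\lceil d\rfloor^{1/2},\qquad d=\xi_r-z,\\
\dot z&=Pw, & z(t_k)&=\xi_r(t_k),\\
\dot\nu&\in\kappa_k\operatorname{Sgn}d, & \nu(t_k)&=0,
\end{aligned}\tag{11}
$$

where $P$ projects onto $A(t,\xi(t))$. The state $z$ is a virtual copy of $\xi_r$ whose derivative always lies in $A$.

Let $s_k$ be the infimum of the times $t\ge t_k+\tau_k$ in phase $k$ at which $d(t)\ne0$, with $\inf\emptyset=\infty$. The phase ends at the first time $t$ at which one of the following holds:

- (S1) $\Delta_k(t)=\varepsilon_k$;
- (S2) $k\ge1$ and $\|w(t)\|=k^2$;
- (S3) $t=s_k+\tau_k$.

The delay in (S3) makes this rule causal. No system data enter the filter. Within each phase, solutions are locally absolutely continuous and satisfy the dynamics almost everywhere.

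**Theorem 9.** *Let Assumption 6 hold and let $u_{\rm nom}$ be regular. For every system in $\mathcal S$ and all initial values with $(0,\xi(0))\in\mathcal O$, there is a constant $C$ such that the following holds for all $\varepsilon\in(0,1]$. The closed loop has a solution. Every maximal solution is global, has at most $C$ phases, and has these properties.*

*(i) The input is continuous in each phase, and $\|u\|_\infty\le C$.*

*(ii) For all $0\le s\le t$ and $j\in[p]$, we have $(t,\xi(t))\in\mathcal O$ and $\ell_j(t)\ge\ell_j(s)-\varepsilon$. For a linear rate $\alpha_j(b)=a_jb$, this reads*

$$
b_j(t)\ge\exp\big(-\varepsilon-a_j(t-s)\big)\,b_j(s).
$$

*(iii) Outside finitely many compact intervals of total length at most $\varepsilon$,*

$$
u(t)=u^*(t,\xi(t),\eta(t)).
$$

*(iv) If $u_{\rm nom}\in K_{\rm CBF}$ along the solution on $[0,T]$, then $u=u_{\rm nom}$ on all of $[0,T]$.*

*(v) The solution $(\xi^*,\eta^*)$ under the model-based filter, with the same initial values, satisfies $\|(\xi,\eta)(t)-(\xi^*,\eta^*)(t)\|\le C\varepsilon\exp(Ct)$ for all $t\ge0$.*

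The proof needs a convergence result for super-twisting through a strongly monotone map. Uncertain input *matrices* are treated in [16]. We prove the required nonlinear version in the appendix, using a homogeneous Lyapunov function of the kind found in [17].

**Lemma 10.** *Let $\gamma,\kappa,h>0$ satisfy $\gamma h^2\ge4\kappa$. On an interval with left endpoint $\hat t$, let $w^*$ be Lipschitz with constant $\kappa/16$, and let $d,\nu$ be locally absolutely continuous with $d(\hat t)=\nu(\hat t)=0$. Put $w=\nu+h\lceil d\rfloor^{1/2}$ and suppose that, almost everywhere,*

$$
\dot\nu\in\kappa\operatorname{Sgn}d,\qquad\langle w-w^*,\dot d\rangle\le-\gamma\|w-w^*\|^2.
$$

*Then $\|w-w^*\|\le5\|w^*(\hat t)\|$ on the interval, and $d(t)=0$ at all its points $t\ge\hat t+48\|w^*(\hat t)\|/\kappa$.*

*Proof of Theorem 9.* Take $E$ from Assumption 6. By Assumption 1, every solution of (1) with the given initial values stays in a fixed set $\hat E=E\times\{\|\eta\|\le\bar q\}$ as long as it stays in $\mathcal O$, whatever the input. On $\hat E$, the data $(N,c,x_0,g)$ are Lipschitz with values in a compact set as in Lemma 8(d). Hence $x^*$ and $v^*$ are bounded and Lipschitz on $\hat E$.

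Let $\underline g,\bar g$ be the bounds for $g$ on $\hat E$, and choose $a$ with $\alpha_j(b_j)\le ab_j$ on $\mathcal O$ for all $j$. None of these objects depends on $\varepsilon$.

*Step 1: Existence and safety.* Lemma 8(d) with $g=I$ shows that $Pw$ is continuous in $(t,\xi,w)$. In each phase, the closed loop is therefore a differential inclusion with upper semicontinuous right-hand side and nonempty, convex, compact values. Such an inclusion has local solutions, and a maximal solution with finite existence time leaves every compact subset of the domain [19, §7].

Each phase has positive length, because $\Delta_k$ and $w$ are continuous and vanish at $t_k$. By (S1), $\ell_j$ drops by at most $\varepsilon_k$ between any two times of phase $k$. Summing over the phases gives $\ell_j(t)\ge\ell_j(s)-\varepsilon$, and thus

$$
b_j(t)\ge\exp(-\varepsilon-a(t-s))\,b_j(s),\qquad s\le t.\tag{12}
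$$

By Assumption 6(i), $(t,\xi)$ remains in a compact subset of $\mathcal O$ on bounded intervals. In phase $k\ge1$, rule (S2) gives $\|w\|\le k^2$, so

$$
\|Pw-w\|\le\|x^*-w\|\le\|x^*\|+k^2.\tag{13}
$$

Hence $\dot z$ and $\dot\nu$ are bounded in that phase. It follows that each phase either ends by one of (S1)–(S3) or continues forever.

*Step 2: If $d=0$ on an open interval within a phase, then $u=u^*$ there.* In phase $0$, all $\ell_j$ are nondecreasing on such an interval. So $u_{\rm nom}\in K_{\rm CBF}$, and $u^*=u_{\rm nom}=u$. In phase $k\ge1$, equations (1) and (11) give

$$
\dot d=x_0+\tfrac1kg(Pw-w)-Pw=\Gamma_k(w^*)-\Gamma_k(w),\qquad w^*=x^*-kv^*.\tag{14}
$$

The right-hand side is continuous in time and vanishes on the interval. Lemma 8(a) gives $w=w^*$, and hence $u=u_{\rm nom}+v^*$. This holds for every $k\geq1$, whether or not $\Gamma_k$ is monotone.

*Step 3: The number of phases is bounded.* In phase $k\ge1$, estimate (13) bounds $u$, and therefore $(\dot\xi,\dot\eta)$, by a constant times $k$. Since $x^*,v^*$ are Lipschitz on $\hat E$, there is $C_0\ge1$, independent of $k$ and $\varepsilon$, such that in this phase

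$$
\|u\|,\ \|w^*\|,\ |\langle n_j,\dot\xi_r\rangle+c_j|\le C_0k,\qquad\|\dot w^*\|\le C_0k^2.\tag{15}
$$

Fix an integer

$$
k\ge\max\{\bar g^2/\underline g,\ 8/\underline g,\ 16C_0\exp(1+a)\}.
$$

We claim that phase $k$, if it is reached, never ends.

By (14) and Lemma 8(b), Lemma 10 applies with $\gamma=\underline g/(2k)$, $\kappa=\kappa_k$ and $h=k\sqrt{\kappa_k}$. Indeed, $\gamma h^2=\underline gk\kappa_k/2\ge4\kappa_k$ and $\kappa_k\ge k^3\ge16C_0k^2$. The lemma gives $\|w\|\le6C_0k<k^2$, which excludes (S2). Since

$$
48C_0k/\kappa_k=48C_0\tau_k/k^2\le\tau_k,
$$

it also gives $d=0$ from time $t_k+\tau_k$ on. This excludes (S3).

By Step 2, every $\ell_j$ is nondecreasing after $t_k+\tau_k$. Before that time, (7), (12) and (15) give $\dot\ell_j\ge-C_0k\exp(1+a)/b_j(t_k)$. Therefore

$$
\Delta_k\le\frac{C_0k\exp(1+a)}{(k+1)^2}\,\varepsilon_k\le\frac{\varepsilon_k}{16},
$$

which excludes (S1) and proves the claim. Together with Step 1 and (15), this yields global existence, the bound on the number of phases, (i) and (ii).

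*Step 4: Properties (iii)–(v).* By Step 2 and (S3), $u=u^*$ in phase $k$, except possibly on $[t_k,t_k+\tau_k]$ and, if $s_k<\infty$, on $[s_k,s_k+\tau_k]$. There are finitely many phases, and $2\sum_k\tau_k\le2\sum_k\varepsilon_k\le\varepsilon$. This proves (iii).

Under the hypothesis of (iv), $\Delta_0=0$ on $[0,\min\{T,t_1\}]$. Neither (S1) nor (S3) can occur there, so $t_1>T$. This proves (iv).

Under the model-based filter all $\ell_j$ are nondecreasing. As in Step 1, its solutions are global and stay in $\hat E$, where the closed-loop vector field is Lipschitz. The model-free solution satisfies the same equation with the perturbation $g(u-u^*)$ in the equation for $\xi_r$. By (i) and (iii), the $L^1$-norm of this perturbation is at most a constant times $\varepsilon$. Grönwall's inequality gives (v). ∎

### 3.3. Uniqueness of the recoverable filter

The weight $g$ in (10) is forced by the absence of a model. To show this, fix barriers satisfying Assumption 6 and a regular $u_{\rm nom}$.

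We identify a *model-free controller* with the set $\mathfrak B$ of signal pairs $(\xi,u)$ that it can produce, where $\xi$ is a path in $\mathcal O$ defined on $\mathbb R_{\ge0}$ and $u$ is bounded and measurable. A *closed-loop trajectory* of a system is a solution $(\xi,\eta,u)$ of (1) with $(\xi,u)\in\mathfrak B$. The set $\mathfrak B$ is the same for all systems. The controller may otherwise be static, dynamic or hybrid.

**Theorem 11.** *Suppose that, for every system in $\mathcal S$ and every closed-loop trajectory, there is $T$ such that on $[T,\infty)$:*

*(a) $u$ is Lipschitz and $u\in K_{\rm CBF}$;*

*(b) $u=u_{\rm nom}$ whenever $u_{\rm nom}\in K_{\rm CBF}$.*

*Then every closed-loop trajectory satisfies $u(t)-u^*(t,\xi(t),\eta(t))\to0$ as $t\to\infty$.*

The filter of Section 3.2 satisfies (a) and (b), by Theorem 9(iii) and Lemma 8.

*Proof.* Fix a closed-loop trajectory and its time $T$, and put $v=u-u_{\rm nom}$ and $x=f+gu$. Suppose that $v-v^*$ stays away from zero along a sequence of times $T_i\to\infty$. After passing to a subsequence, the values of $(N,c,x_0,g,x,v)$ at these times converge. We mark the limits, and the associated polyhedron, with the index $\infty$.

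The pair $(N_\infty,c_\infty)$ is nondegenerate, and $x_\infty\in A_\infty$ by (a). By Lemma 8(d), $(x_\infty,v_\infty)$ does not solve the limiting problem (9). So there is $x'\in A_\infty$ with $\langle v_\infty,x'-x_\infty\rangle<0$. In particular, $v_\infty\ne0$. Moving $x'$ slightly towards a strictly feasible point, we may assume $N_\infty^\top x'+c_\infty>0$.

With $e=x_\infty-x'$, the matrix

$$
G=\frac{ee^\top}{\langle v_\infty,e\rangle}+I-\frac{v_\infty v_\infty^\top}{\|v_\infty\|^2}
$$

is symmetric positive definite and satisfies $Gv_\infty=e$. Let $\vartheta(t)=\min\{1,\max\{0,t-T\}\}$. Keep $Q$ and define a second system by

$$
\tilde g=(1-\vartheta)g+\vartheta G,\qquad\tilde f=f+\vartheta(t)\big(g(t,\xi(t),\eta(t))-G\big)u(t).\tag{16}
$$

The term added to $f$ is evaluated along the fixed trajectory. It is a bounded Lipschitz function of $t$ alone, so the second system belongs to $\mathcal S$. Along the trajectory, $\tilde f+\tilde gu=f+gu$. Hence $(\xi,\eta,u)$ is also a closed-loop trajectory of the second system.

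At the times $T_i\ge T+1$ we have $\tilde f+\tilde gu_{\rm nom}=x-Gv$, which tends to $x'$. For large $i$, the nominal input therefore satisfies the CBF conditions of the second system. Property (b) for that system gives $v(T_i)=0$ for all large $i$, contradicting $v_\infty\neq0$. ∎

Let $u_{\rm E}$ be the Euclidean projection of $u_{\rm nom}$ onto $K_{\rm CBF}$. Theorem 9 recovers $u_{\rm E}$ for $m=1$. Construction (16) shows that this cannot be extended to more inputs.

**Corollary 12.** *Let $m\ge2$ and $p=1$. There is no model-free controller such that every system in $\mathcal S$ has a closed-loop trajectory and every closed-loop trajectory satisfies $u=u_{\rm E}$ after a finite time.*

*Proof.* Suppose there is one. Take $q=0$, $g=I$ and $f=f_0-u_{\rm nom}$ with constant $f_0\ne0$, and fix a closed-loop trajectory. Here $u_{\rm E}=u^*$. So, after some time $T$, the input is Lipschitz and $v=u-u_{\rm nom}$ is a multiple of $n_1$. Since $\dot\xi_r=f_0+v$ and $\xi_r$ is bounded, there are times $T_i\to\infty$ with $v(T_i)\to v_\infty\ne0$.

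Choose a symmetric positive definite $G$ of which $v_\infty$ is not an eigenvector. The trajectory is also a closed-loop trajectory of (16). For that system, $u_{\rm E}-u_{\rm nom}$ is eventually a multiple of $Gn_1$. Thus $v(T_i)$ is an eigenvector of $G$ for large $i$, and so is $v_\infty$, a contradiction. ∎

### 3.4. Discussion

With Proposition 7, Theorem 9 applies to every plant of [1]. Outside the exceptional intervals, the filter passes every nominal input in the half-space (4), for the user's own rate $\alpha$. Shifting the barrier by $b_0<b(0,\xi(0))$ guarantees the margin $b>b_0$ for all plants and all times.

An exceptional set cannot be avoided by a controller whose input has a plant-independent bound while $(t,\xi)$ remains near $(0,\xi^0)$. If $n_1(0,\xi^0)\ne0$, the plant with $g=I$ and $f=-Fn_1(0,\xi^0)$ violates the CBF condition on an initial interval once $F$ is large enough.

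The results have several limitations. The input bound and the position of the exceptional intervals depend on the plant, and input constraints are not treated. Measurements are continuous and exact. In particular, (S3) tests whether $d$ vanishes, and we make no claim under noise or sampling. Theorem 11 and Corollary 12 use the time-dependent members of $\mathcal S$.

## 4. Example

Consider a fully actuated manipulator $M(y)\ddot y+H(y,\dot y)=u$. The maps $M,H$ are unknown and locally Lipschitz, and $M$ is symmetric positive definite. This system belongs to $\mathcal S$, with $r=2$, $q=0$ and $g=M^{-1}$.

Give each joint its own barrier from Proposition 7. Then $p=m$ and $N$ is diagonal, so Assumption 6 follows joint by joint. The set $A$ is a product of half-lines and lines, and the projection in (11) is a componentwise clipping:

$$
(Pw)_j=\begin{cases}\max\{w_j,-c_j/N_{jj}\},&N_{jj}>0,\\ \min\{w_j,-c_j/N_{jj}\},&N_{jj}<0,\\ w_j,&N_{jj}=0.\end{cases}
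$$

For a regular nominal torque and an initial state in $\mathcal O$, Theorem 9 keeps every joint in its funnel. Outside intervals of total length at most $\varepsilon$, the applied torque minimizes

$$
\langle u-u_{\rm nom},\,M(y)^{-1}(u-u_{\rm nom})\rangle
$$

subject to all $m$ CBF constraints of the true manipulator. This is Gauss's principle of least constraint [20], applied to the CBF inequalities. The QP is coupled through the unknown inertia matrix, yet the filter evaluates only scalar projections.

## 5. Conclusion

For higher-order systems with stable internal dynamics and positive definite input matrix, we characterized the static model-free sets of CBF-based controls and found that none gives a transparent filter. With exact measurements, Lipschitz data and nondegenerate constraints, a dynamic filter removes this loss. It is always safe and reproduces a model-based filter outside intervals of prescribed total length. For time-dependent plants, every eventually feasible, transparent and Lipschitz model-free filter converges to this one. Quantitative versions under noise and sampling remain open.

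## References

[1] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790, 2026.

[2] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions using funnel control. arXiv:2505.17887, 2025.

[3] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Autom. Control* 62, 2017.

[4] T. Berger, A. Ilchmann, E. P. Ryan. Funnel control of nonlinear systems. *Math. Control Signals Syst.* 33, 2021.

[5] D. Dennstädt. Model predictive control for output tracking with prescribed performance. arXiv:2602.22458, 2026.

[6] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, A. D. Ames. Model-free safety-critical control for robotic systems. arXiv:2109.09047, 2021.

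[7] S. Sawarkar, P. Jagtap. Approximation-free control barrier functions for prescribed-time reach-avoid of unknown systems. arXiv:2511.23022, 2025.

[8] A. Alan, T. G. Molnar, E. Daş, A. D. Ames, G. Orosz. Disturbance observers for robust safety-critical control with control barrier functions. arXiv:2209.08123, 2022.

[9] Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning. arXiv:2612.28358, 2026.

[10] L. Michel, R. de Castro, J. Moyalan, I. Ebrahimi, J.-P. Barbot. Model-free based computations of recursive control barrier function: ultra-local model approach. arXiv:2608.15361, 2026.

[11] R. Ray, Y. Nakahira, S. Kar. Sample-optimal zero-violation safety for continuous control. arXiv:2403.06045, 2024.

[12] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.* 17, 1992.

[13] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.* 5, 1980.

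[14] A. Levant. Sliding order and sliding accuracy in sliding mode control. *Int. J. Control* 58, 1993.

[15] I. Nagesh, C. Edwards. A multivariable super-twisting sliding mode approach. *Automatica* 50, 2014.

[16] J. A. Moreno, H. Ríos, L. Ovalle, L. Fridman. Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations. *IEEE Trans. Autom. Control* 67, 2022.

[17] E. Cruz-Zavala, J. A. Moreno. Levant's arbitrary-order exact differentiator: a Lyapunov approach. *IEEE Trans. Autom. Control* 64, 2019.

[18] D. E. Miller, E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Autom. Control* 36, 1991.

[19] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[20] J. J. Moreau. Quadratic programming in mechanics: dynamics of one-sided constraints. *SIAM J. Control* 4, 1966.

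## Appendix

*Proof of Lemma 3.* By (2), $\xi_i-y_{\rm ref}^{(i-1)}=\psi_i(\beta_i-\chi(\beta_{i-1}))$. Put $\rho_0=0$ and define, with $i\in[r-1]$,

$$
\begin{aligned}
\rho_i&=-\frac{\dot\psi_i}{\psi_i}\big(\beta_i-\chi(\beta_{i-1})\big)+\frac{\psi_{i+1}}{\psi_i}\big(\beta_{i+1}-\chi(\beta_i)\big)+\chi'(\beta_{i-1})\rho_{i-1},\\
\theta&=-y_{\rm ref}^{(r)}-\dot\psi_r\big(\beta_r-\chi(\beta_{r-1})\big)+\psi_r\chi'(\beta_{r-1})\rho_{r-1}.
\end{aligned}
$$

Along paths, $\dot\beta_i=\rho_i$ for $i<r$ and $\dot\beta_r=(\dot\xi_r+\theta)/\psi_r$. This gives (a).

The maps $\chi$ and $\chi'$ are bounded and Lipschitz on the closed ball of radius $\delta$. Hence (b) follows from these formulas and (2) by induction on $i$.

For (c), let $i<r$, and suppose that bounds $\|\beta_j\|\le\delta_j<1$ for $j<i$ hold along all paths from $\xi^0$. Then $\rho_{i-1}$ is uniformly bounded along these paths. So, for a constant $M_i$,

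$$
\frac12\frac{d}{dt}\|\beta_i\|^2\le M_i-\Big(\inf_t\frac{\psi_{i+1}}{\psi_i}\Big)\frac{\|\beta_i\|^2}{1-\|\beta_i\|^2}.
$$

Choose $\delta_i\in(\|\beta_i(0,\xi^0)\|,1)$ such that the right-hand side is negative for $\|\beta_i\|\ge\delta_i$. Then $\|\beta_i\|\le\delta_i$ along all these paths. Any $\delta\in(0,1)$ that bounds all $\delta_i$ is as required. ∎

*Proof of Lemma 8.* The conditions $x\in A$ and $\langle v,x'-x\rangle\ge0$ for all $x'\in A$ are together equivalent to $x=P(x-kv)$. Hence $w\mapsto(Pw,(Pw-w)/k)$ is a bijection onto the set of such pairs, with inverse $(x,v)\mapsto x-kv$. Under this bijection, $x=x_0+gv$ becomes $\Gamma_k(w)=x_0$.

We have $\Gamma_k=I-(I-g/k)(I-P)$, and $I-P$ is nonexpansive. For $k\ge\bar g^2/\underline g$,

$$
\|I-g/k\|^2\le1-\frac{2\underline g}k+\frac{\bar g^2}{k^2}\le\Big(1-\frac{\underline g}{2k}\Big)^2.
$$

This proves (b). For such $k$, Banach's fixed point theorem shows that $\Gamma_k(w)=x_0$ has exactly one solution. So (9) has exactly one solution, and (a) follows for every $k>0$.

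If $x_0+gv\in A$, then (9) gives $\langle v^*,gv^*\rangle\le\langle v^*,gv\rangle$. Both claims in (c) follow from the Cauchy–Schwarz inequality.

For (d), write $\pi=(N,c,x_0,g)$. By Farkas' lemma, (9) holds if and only if $x=x_0+gv$ and there is $\lambda$ with

$$
v=N\lambda,\qquad\lambda\ge0,\qquad\sigma:=N^\top x+c\ge0,\qquad\langle\lambda,\sigma\rangle=0.\tag{17}
$$

A strictly feasible point remains strictly feasible for nearby data. By compactness, there are $R,\varsigma>0$ such that each $\pi$ admits a point $\bar x$ with $\|\bar x\|\le R$ and all entries of $N^\top\bar x+c$ at least $\varsigma$. With $\underline g$ chosen uniformly,

$$
\varsigma\sum_j\lambda_j\le\langle\lambda,N^\top\bar x+c\rangle=\langle v,\bar x-x\rangle\le(R+\|x_0\|)\|v\|-\underline g\|v\|^2.
$$

So $\lambda,v,x$ are uniformly bounded.

Suppose (d) fails. Then there are sequences $\pi_i,\pi_i'$ along which the difference quotients of $(x^*,v^*)$ tend to infinity. Boundedness forces $\pi_i-\pi_i'\to0$. Passing to a subsequence, both sequences converge to some $\pi_\infty$, and their solutions and multipliers converge as well. The limits satisfy (17). By uniqueness, both $x$-components tend to $x^*(\pi_\infty)$.

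For large $i$, both multipliers are therefore supported on the constraints active at $x^*(\pi_\infty)$. Drop the index $i$. Nondegeneracy gives $\|N(\lambda-\lambda')\|\ge\gamma\|\lambda-\lambda'\|$, with $\gamma>0$ independent of $i$. Since $\sigma=N^\top gN\lambda+N^\top x_0+c$, conditions (17) yield

$$
0\ge\langle\lambda-\lambda',\sigma-\sigma'\rangle\ge\underline g\gamma^2\|\lambda-\lambda'\|^2-L\|\lambda-\lambda'\|\,\|\pi-\pi'\|
$$

for a constant $L$. The difference quotients of $\lambda$, and hence those of $v$ and $x$, are thus bounded. This is a contradiction. ∎

*Proof of Lemma 10.* Put $\varphi=h\lceil d\rfloor^{1/2}$, $e=\nu-w^*$ and $s=\|\varphi+e\|=\|w-w^*\|$. Note that $h^2d=\|\varphi\|\varphi$. The function

$$
V=\tfrac23h^3\|d\|^{3/2}+h^2\langle e,d\rangle+\tfrac23\|e\|^3=\tfrac23\|\varphi\|^3+\|\varphi\|\langle e,\varphi\rangle+\tfrac23\|e\|^3
$$

is continuously differentiable in $(d,e)$, with

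$$
\nabla_dV=h^2(\varphi+e),\qquad\nabla_eV=\|\varphi\|\varphi+2\|e\|e.
$$

Young's inequality gives $\|e\|\|\varphi\|^2\le\frac12\|\varphi\|^3+\frac{16}{27}\|e\|^3$. Also $\|\varphi\|^2\le2(s^2+\|e\|^2)$. Hence

$$
\tfrac1{14}\big(\|\varphi\|^3+\|e\|^3\big)\le V\le8\big(s^2+\|e\|^2\big)^{3/2}.\tag{18}
$$

Write $\dot\nu=\kappa\sigma$ with $\sigma\in\operatorname{Sgn}d$. Then $\langle\varphi,\sigma\rangle=\|\varphi\|$ and $\langle e,\sigma\rangle\le s-\|\varphi\|$, also when $d=0$. Using $\big|\|\varphi\|-\|e\|\big|\le s$, we obtain

$$
\langle\nabla_eV,\sigma\rangle\le(\|\varphi\|-\|e\|)^2-\|e\|^2+2\|e\|s\le3s^2-\tfrac12\|e\|^2.
$$

Moreover, $\|\nabla_eV\|\le2s^2+4\|e\|^2$. Almost everywhere, therefore,

$$
\begin{aligned}
\dot V&\le-\gamma h^2s^2+\kappa\big(3s^2-\tfrac12\|e\|^2\big)+\tfrac\kappa{16}\big(2s^2+4\|e\|^2\big)\\
&\le-\tfrac\kappa4\big(s^2+\|e\|^2\big)\le-\tfrac\kappa{16}V^{2/3}.
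\end{aligned}
$$

Thus $V$ is nonincreasing, and $V^{1/3}$ decreases at a rate of at least $\kappa/48$ while it is positive. Since $V(\hat t)=\frac23\|w^*(\hat t)\|^3$, the function $V$ vanishes from the stated time on, and so does $d$ by (18). Finally, (18) gives $s\le2(28/3)^{1/3}\|w^*(\hat t)\|\le5\|w^*(\hat t)\|$. ∎
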